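\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\g{\boldsymbol}
\def\wk{\overset{w}{\Rightarrow}}
\def\X{\mathcal X}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\LARGE \textbf{An Elementary Proof of the \\ Asymptotic Hammersley-Clifford Theorem}\\}
\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small
\setlength{\leftskip}{1cm}
\setlength{\rightskip}{1cm}

The graphical models for extremes of Hitz and Evans rest on their asymptotic Hammersley-Clifford theorem, which reads the factorization of a limiting density from conditional independences that hold only asymptotically. We prove it from the basic theorems of integration, without assuming the classical Hammersley-Clifford theorem.

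A one-line recursion takes the place of M\"obius inversion. The passage to the limit reduces to Fatou's lemma, because the four terms to be controlled are marginals of a single function. The argument also needs less: boundedness and continuity of the marginals are replaced by the convergence of one integral for each missing edge.

\setlength{\leftskip}{0pt}
\setlength{\rightskip}{0cm}
\normalsize

\paragraph{Introduction} Conditional independence is a quadratic constraint on a density. For an integrable function $u$ of coordinates indexed by $V=\{1,\ldots,d\},$ let $u_A$ be obtained by integrating out the coordinates outside $A,$ and put
\begin{align*}
\Delta_{ij}u:=u\,u_{V\setminus\{i,j\}}-u_{V\setminus\{i\}}\,u_{V\setminus\{j\}}.
\end{align*}
If $\g X$ has density $f,$ then $\Delta_{ij}f=0$ almost everywhere (a.e.) means that $X_i$ and $X_j$ are independent given the other components. The Hammersley-Clifford theorem says that a positive density satisfies this constraint at every non-edge of a graph exactly when it factorizes over the graph.

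The constraint is stable under convergence in total variation \citep{Lauritzen2024} but not under weak convergence \citep[pp.~38--39]{Lauritzen1996}. In order to model multivariate tails, \citet{HitzEvans} consider densities $f_t\wk f$ and define asymptotic conditional independence by $\Delta_{ij}f_t\wk0.$ Their main theorem (Section~4 of their arXiv version) shows that this property characterizes the factorization of $f,$ provided that the error $\epsilon_t=f_t-f$ satisfies $\Delta_{ij}\epsilon_t\wk0.$ Their proof has two ingredients, and we simplify both.

The first is the classical theorem, which they quote. Its standard proof \citep[Theorem~3.9]{Lauritzen1996}, going back to \citet{Grimmett}, defines interaction potentials as alternating sums of values of $\log f,$ recovers $\log f$ by M\"obius inversion, and cancels the potentials of incomplete sets with a four-point identity. Other proofs use an algebra of operators \citep[see][]{Clifford}, an expansion of $\log f$ \citep{Besag}, or the behavior of conditional independence under a change of measure \citep{Borkar}. In Section~\ref{sec:fact}, we keep only the four-point identity and read it as a recursion. This identity and the freezing of coordinates are classical. The recursion is close in spirit to the original operator proof, and we claim no priority for it.

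The second ingredient is the expansion of $\Delta_{ij}(f+\epsilon_t),$ which we borrow. It produces four cross terms, and Hitz and Evans state that they vanish because $f$ and its marginals are bounded and a.e.\ continuous. This is immediate for one term only. The other three test $\epsilon_t$ against partial integrals, whose a.e.\ continuity has to be proved. In Section~\ref{sec:asy}, we duplicate two coordinates instead. The four terms then become marginals of one function, and no continuity of a partial integral is needed. The Fatou argument used there is the familiar one behind Scheff\'e's lemma; see \citet{Feinberg} for general forms of Fatou's lemma under weak convergence.

The original statement needs three adjustments, without which it is false. The condition on the error, printed for edges, must be imposed on non-edges, where their proof uses it. Boundedness of the marginals must be supplemented, for instance by the a.e.\ continuity that their proof invokes. Finally, the necessity of the condition on the error means that it holds whenever the exact and the asymptotic Markov properties both hold. Section~\ref{sec:ex} justifies each point by a counterexample and plays no part in the proof.

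\section{Factorization of a Positive Density}\label{sec:fact}
Let $\X=\X_1\times\cdots\times\X_d$ be a product of Borel subsets of $\mathbb R,$ for instance $\mathbb R^d,$ and let $\mu=\mu_1\times\cdots\times\mu_d$ be a product of $\sigma$-finite measures on it. This covers Lebesgue and counting measures as well as the mixed measure used for censored exceedances. Densities, integrals and null sets refer to $\mu$ or to products of its factors, and all functions are Borel.

Fix an undirected graph $\mathcal G$ on $V.$ A {\em non-edge\/} is a pair of distinct non-adjacent nodes, and a subset of $V$ is {\em complete\/} if it contains no non-edge. A probability density $f$ is {\em Markov\/} if $\Delta_{ij}f=0$ a.e.\ for every non-edge $\{i,j\}.$ It {\em factorizes\/} if $f(\g x)=\prod_C\psi_C(\g x_C)$ a.e.\ for some functions $\psi_C\geq0$ indexed by the complete sets.

\begin{lemma}[Hammersley-Clifford]\label{le:hc}
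An a.e.\ positive probability density $f$ factorizes if and only if it is Markov.
\end{lemma}

\begin{proof}
Suppose that $f$ factorizes, and let $A,B,S$ partition $V$ with no edge between $A$ and $B.$ No complete set meets both $A$ and $B,$ so $f=\varphi(\g x_A,\g x_S)\chi(\g x_B,\g x_S)$ a.e. Hence $ff_S=f_{A\cup S}f_{B\cup S}$ a.e., both sides being $\varphi\chi\int\varphi\,d\mu_A\int\chi\,d\mu_B.$ Take $A=\{i\}$ and $B=\{j\}.$

Conversely, suppose that $f$ is Markov. Outside a null set $N,$ $f$ and its marginals are positive and finite, and
\begin{align}\label{eq:split}
f=f_{V\setminus\{i\}}\,f_{V\setminus\{j\}}\,/\,f_{V\setminus\{i,j\}}\quad\text{for every non-edge }\{i,j\}.
\end{align}
For each $A\subseteq V,$ the pairs $(\g x,\g a)$ with $(\g x_A,\g a_{V\setminus A})\in N$ form a null subset of $\X^2.$ By Fubini's theorem, we can thus fix $\g a$ such that, for a.e.\ $\g x,$ none of the $2^d$ points $\g x^A:=(\g x_A,\g a_{V\setminus A})$ lies in $N.$ For such $\g x$ and any set $A$ containing a non-edge $\{i,j\},$
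\begin{align}\label{eq:rec}
f(\g x^A)={f(\g x^{A\setminus\{i\}})\,f(\g x^{A\setminus\{j\}})\over f(\g x^{A\setminus\{i,j\}})}.
\end{align}
Indeed, this identity is trivially satisfied by a function that ignores coordinate $i$ or coordinate $j,$ hence by each of the three marginals in (\ref{eq:split}), and it passes to products and quotients.

The three sets on the right of (\ref{eq:rec}) are smaller than $A.$ By induction on $|A|,$ each function $\g x\mapsto f(\g x^A)$ is a.e.\ a product of integer powers of the functions $\g x\mapsto f(\g x^C)$ with $C$ complete. The latter depend on $\g x_C$ only, and $A=V$ gives the factorization.
\end{proof}

Two sets separated by $S$ can be enlarged to a partition $A,B,S$ as above. The first paragraph of the proof therefore yields the global Markov property, so it makes no difference whether the pairwise, local or global property is meant for a positive $f.$

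\section{Asymptotic Conditional Independence}\label{sec:asy}
We call {\em test function\/} a bounded and a.e.\ continuous function. We write $u_t\wk u$ if $u$ is integrable, $u_t$ is integrable for large $t,$ and $\int gu_t\rightarrow\int gu$ as $t\rightarrow\infty$ for every test function $g.$ For probability densities, this is weak convergence of the distributions. The convergence passes to marginals, since a test function of some of the coordinates is a test function of all of them.

Let $f_t,$ $t\geq1,$ and $f$ be probability densities such that $f_t\wk f$ and $f$ is a.e.\ continuous, and let $\epsilon_t:=f_t-f.$ Our only assumption on the marginals concerns a pair $\{i,j\}$ and its complement $R=V\setminus\{i,j\}$:
\begin{align}\label{eq:mass}
\int f_R\,f_t\,d\mu\rightarrow\int f_R\,f\,d\mu<\infty.
\end{align}
If $f_R$ is bounded and a.e.\ continuous, as in \citet{HitzEvans}, then it is a test function and (\ref{eq:mass}) holds by definition.

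Write the points of $\X$ as $(x,y,\g z),$ with $x=x_i,$ $y=x_j$ and $\g z=\g x_R,$ and let $(x',y')$ be a second copy of the first two coordinates.

\begin{lemma}[Duplication]\label{le:dup}
Under (\ref{eq:mass}), $\epsilon_t(x,y,\g z)\,f(x',y',\g z)\wk0$ on $\X\times\X_i\times\X_j.$
\end{lemma}

\begin{proof}
We must show that $p_t:=f_t(x,y,\g z)f(x',y',\g z)$ converges to $p:=f(x,y,\g z)f(x',y',\g z).$ It is enough to consider a test function $g$ with values in $[0,1].$ Put $h:=g\,f(x',y',\g z).$ For a.e.\ fixed $(x',y'),$ Fubini's theorem shows that $\min(h,M)$ is a test function on $\X$ for every $M>0,$ so that
$$\liminf_{t\rightarrow\infty}\int hf_t\,d\mu\;\geq\;\sup_M\int\min(h,M)f\,d\mu\;=\;\int hf\,d\mu.$$
Integrating in $(x',y')$ with Fatou's lemma gives $\liminf\int gp_t\geq\int gp.$ The same holds for $1-g,$ and (\ref{eq:mass}) says that $\int p_t\rightarrow\int p<\infty.$ Hence $\int gp_t\rightarrow\int gp.$
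\end{proof}

\begin{theorem}[Asymptotic Hammersley-Clifford Theorem]\label{thm:main}
Let $f_t\wk f$ be probability densities, with $f$ a.e.\ positive and a.e.\ continuous. Assume that the marginals of $f$ are bounded and a.e.\ continuous, or merely that (\ref{eq:mass}) holds for every non-edge. Consider the statements:
\begin{enumerate}[(i)]
\item $f_t$ asymptotically factorizes, i.e., its limit $f$ factorizes,
\item $f$ is Markov,
\item $f_t$ is asymptotically Markov, i.e., $\Delta_{ij}f_t\wk0$ for every non-edge $\{i,j\},$
\item $\Delta_{ij}\epsilon_t\wk0$ for every non-edge $\{i,j\}.$
\end{enumerate}
Then (i) is equivalent to (ii), and any two of (ii), (iii), (iv) imply the third. In particular, (iv) makes (i)--(iii) equivalent, and it is necessary for them to hold together.
\end{theorem}

\begin{proof}
(i) $\Leftrightarrow$ (ii) is Lemma~\ref{le:hc}. Fix a non-edge $\{i,j\}$ and substitute $f_t=f+\epsilon_t$ to get
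\begin{align}\label{eq:expand}
\Delta_{ij}f_t-\Delta_{ij}\epsilon_t-\Delta_{ij}f
=\epsilon_t\,f_R+\epsilon_{t,R}\,f-\epsilon_{t,V\setminus\{i\}}\,f_{V\setminus\{j\}}-\epsilon_{t,V\setminus\{j\}}\,f_{V\setminus\{i\}}.
\end{align}
The four products on the right are the marginals of $\epsilon_t(x,y,\g z)f(x',y',\g z)$ obtained by integrating out $(x',y'),$ $(x,y),$ $(x,y')$ and $(x',y)$ respectively. By Lemma~\ref{le:dup}, they converge weakly to $0.$ Both terms of $\Delta_{ij}f$ have the finite integral $\int f_Rf\,d\mu,$ and thus
\begin{align}\label{eq:key}
\Delta_{ij}f_t-\Delta_{ij}\epsilon_t\wk\Delta_{ij}f.
\end{align}
Under (ii), the limit is $0,$ so (iii) $\Leftrightarrow$ (iv). Under (iii) and (iv), $\int g\,\Delta_{ij}f=0$ for every bounded continuous $g,$ so $\Delta_{ij}f=0$ a.e.
\end{proof}

No continuity of $f_t$ was used, and positivity served only for (ii) $\Rightarrow$ (i). Relation (\ref{eq:key}) also gives the meaning of the condition on the error when $f$ is not Markov: (iv) holds if and only if $\Delta_{ij}f_t\wk\Delta_{ij}f$ for every non-edge.

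\section{The Role of the Assumptions}\label{sec:ex}
We now justify the three adjustments announced in the introduction. In both examples, $\mathcal G$ has edges $\{1,3\}$ and $\{2,3\}$ and the single non-edge $\{1,2\}.$ The densities $f_t$ and $f$ are a.e.\ continuous, $f_t\wk f,$ and $f$ is positive and bounded with bounded marginals. The sets $\{-1,1\}$ and $[0,1]$ carry their uniform probability measures.

\begin{example}[The Condition on the Error]
On $\{-1,1\}^2\times[0,1],$ let $0\leq\rho<1$ and
$$f=1+\rho xy,\qquad\epsilon_t=\tfrac14(x+y)\,\mathrm{sign}\{\sin(tz)\}.$$
Then $\Delta_{13}\epsilon_t=\Delta_{23}\epsilon_t=0$ and, a.e.,
$$\Delta_{12}f=\rho xy,\qquad\Delta_{12}\epsilon_t=-\tfrac1{16}xy,\qquad\Delta_{12}f_t=(\rho-\tfrac1{16})xy.$$
For $\rho=0,$ (ii) holds and (iii) fails, and for $\rho=1/16$ the opposite occurs. Imposing the condition on the edges therefore gives neither implication. For $\rho=1/2,$ statements (i)--(iii) are all false, hence formally equivalent, and yet (iv) fails. The necessity of (iv) cannot be extended to this case.
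\end{example}

\begin{example}[Bounded Marginals Do Not Suffice]
Let $U$ be a dense open subset of $(0,1)$ of measure $1/2,$ with component intervals $I_1,I_2,\ldots$ Cut $[0,1]$ into $\lceil t\rceil$ equal cells, choose in each cell an interval contained in $U,$ and spread mass $1/\lceil t\rceil$ uniformly over it. This defines a step density $q_t\wk1$ that vanishes outside $U.$ The function $s_t:=(q_t-1)/3$ satisfies $s_t\geq-1/3,$ $s_t\wk0$ and $\int_Us_t=1/6.$

On $\{1,2,\ldots\}\times\{-1,1\}\times[0,1],$ with counting measure on the first factor, let
$$f=\tfrac23\{2^{-x}+1_{I_x}(z)\},\qquad\epsilon_t=2^{-x}(1+y)\,s_t(z).$$
Both $f$ and $f_t=f+\epsilon_t$ are probability densities, and all marginals of $f$ are at most $4/3.$ As $f$ ignores $y$ and $\epsilon_t$ is a product, $\Delta_{12}f=\Delta_{12}\epsilon_t=0,$ so (ii) and (iv) hold. However, (\ref{eq:expand}) gives
$$\Delta_{12}f_t=\tfrac23\,y\,s_t(z)\{2^{-x}1_U(z)-1_{I_x}(z)\},$$
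whose integral against the test function $y1_{\{x=1\}}$ is $\frac13\int_Us_t-\frac23\int_{I_1}s_t\rightarrow\frac1{18}.$ Thus (iii) fails. Here the marginal $f_{\{3\}}=\frac23(1+1_U)$ is discontinuous on a set of measure $1/2,$ and the two integrals in (\ref{eq:mass}) differ by $1/9$ for every $t.$
\end{example}

\end{document}
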